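# The resolution limit of the Beurling-LASSO for Gaussian mixtures with unknown covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giard, De Castro and Marteau proved that a weighted Beurling-LASSO (BLASSO) recovers well-separated Gaussian mixtures with unknown diagonal covariances. We determine how small the separation can be when the weight is an arbitrary function of the covariance.

Our main result is an absolute barrier for full covariances. In every dimension $d\ge2$ there is a separation $\Delta_0>0$ at which every weight fails on some mixture of at most three components, even when the density is known exactly.

Diagonal covariances have no such barrier. For them, the smallest separation at which a polynomial rate is attainable from $n$ observations is of exact order $(\ln\ln n)^{-1/2}$. Above it, an explicit weight attains the rate $n^{-1/2+o(1)}$ without knowledge of the number of components.

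## 1 Introduction

Convex programs over measures estimate a mixture without an initialization and without the number of components. When the components share a known covariance, they resolve arbitrarily close components, given enough data [3].

Unknown covariances change the role of the penalty. A Gaussian is itself a mixture of narrower Gaussians, so one density has infinitely many mixing measures. No data fidelity term distinguishes them, and the penalty alone must select the sparse one.

Giard, De Castro and Marteau [1] found a penalty that does so for diagonal covariances, under a separation condition that does not weaken with the sample size. They list this condition and non-diagonal covariances among their open problems. We show that the two are linked. A better penalty lets the separation tend to zero in the diagonal model, whereas no translation-invariant weighted penalty does so in the full model.

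### 1.1 Weighted sparse regularization for Gaussian mixtures

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. A measure $\mu$ on pairs $x=(t,\Sigma)$ encodes the density
$$\Phi\mu=\int\varphi_\Sigma(\cdot-t)\,d\mu(t,\Sigma).$$
We observe $X_1,\dots,X_n$, drawn independently from $\Phi\mu^0$, where the *target* $\mu^0=\sum_{j=1}^sa_j\delta_{x_j}$ is a probability measure. The estimators minimize
$$F_n(\Phi\mu)+\kappa\int W(\Sigma)\,d\mu$$
over nonnegative measures, where $F_n$ is a data fidelity term.

We call $W$ the *weight* and the $a_j$ the *masses*. Requiring $W$ to depend only on $\Sigma$ means that the penalty is invariant under translations. After a change of variables, the program of [1] uses $W(\Sigma)\propto\det(2\Sigma+\tau^2I)^{-1/4}$.

### 1.2 Related works

**Convex recovery.** The BLASSO and its dual certificates were developed in [4, 5, 6, 7]. For known covariances, positive sums of Gaussians on the line can be recovered without separation [8], and the statistical analysis of [3] handles any separation by enlarging a bandwidth. For unknown diagonal covariances, [1] and its algorithmic sequel [2] require a fixed separation. The experiments of [2] show only limited gains from larger samples when the components are close.

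**Resolution limits.** Necessary separation conditions for total variation minimization appear in [6, 9, 10]. They concern a given norm, signed or complex amplitudes, and incomplete measurements. The search for a best convex regularizer is studied for other models in [11].

**Identifiability and non-convex estimators.** Non-identifiability of general location-scale mixtures goes back to [12]; see [13] for a recent study. Finite mixtures with a fixed number of components can nevertheless be learned from polynomially many samples [14]. Sharp separation-dependent rates are given in [15].

**Positioning.** Our barrier holds for nonnegative measures, exact data and all weights at once. Two classical ideas enter its proof. One is the inversion of the heat flow by imaginary translations [16]. The other is the choice of a point where a function nearly touches a regular majorant, as in Wiman–Valiron theory [17]. Our upper bound uses a new weight, with the interpolation scheme of [5, 7] and the error analysis of [3, 1].

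### 1.3 Contributions

**Informal results.**

**Theorem 1.1 (Full covariances, informal).** *Let $d\ge2$. There is $\Delta_0>0$ such that, for every weight, some $\Delta_0$-separated mixture of at most three Gaussians has a second representation that costs no more and misses half of a component.*

**Theorem 1.2 (Diagonal covariances, informal).** *Fix a bound $s\ge3$ on the number of components. If $\Delta\ge C_s(\ln\ln n)^{-1/2}$, an explicit BLASSO estimates all $\Delta$-separated mixtures at rate $n^{-1/2+o(1)}$. If $\Delta\le c(\ln\ln n)^{-1/2}$, every choice of weight and tuning parameters has worst-case localization error at least $(\ln n)^{-3}$.*

The precise statements are Theorems 4.1, 4.3 and 5.2.

**Comparison with the state-of-the-art rates.** For three components with full covariances, bounded means and masses bounded below, a non-convex moment estimator has error $O(n^{-1/2}\Delta^{-9})$ [15]. The mixtures in Theorem 1.1 are therefore estimable at the parametric rate, and the barrier comes from the convex relaxation. The upper bound in Theorem 1.2 replaces the fixed separation of [1, 2] by a vanishing one.

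**Outline.** Section 2 defines the model. Section 3 constructs pairs of mixing measures with equal densities. Section 4 gives the lower bounds and Section 5 the matching upper bound. Section 6 discusses their scope. Proofs are in the appendix.

## 2 Statistical modeling

### 2.1 Parameter space

Fix $0<v_{\min}<v_{\max}$. In the *full model*, $\mathcal C$ is the set of symmetric matrices with $v_{\min}I\preceq\Sigma\preceq v_{\max}I$. In the *diagonal model*, it is the subset of diagonal matrices. The parameter space is $\mathcal X=\mathbb R^d\times\mathcal C$. Unlike [1], we do not confine the means to a compact set.

We use the distance $\|x-x'\|=|t-t'|+|\Sigma-\Sigma'|$, with Euclidean and Frobenius norms. It is comparable to the semi-distance of [1]. Open balls are denoted $\mathcal B(x,r)$. A target is *$\Delta$-separated* if its atoms are at mutual distance at least $\Delta$. Constants $c,C>0$ depend only on $d,v_{\min},v_{\max}$.

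**Normalization.** For the lower bounds we rescale $\mathbb R^d$ so that $v_{\max}-v_{\min}=9$. This changes distances by bounded factors. We then label a covariance by
$$S=\Sigma-(v_{\min}+3)I,\qquad -3I\preceq S\preceq6I.$$
Monotonicity of a function of $S$ always refers to the order $\preceq$.

### 2.2 Estimator

Let $P_n$ be the empirical measure and $0<\tau^2\le v_{\min}$. For a finite signed measure $g$ on $\mathbb R^d$, put
$$\|g\|_\tau^2=\iint\varphi_{\tau^2I}(y-y')\,dg(y)\,dg(y')=(2\pi)^{-d}\int e^{-\tau^2|\xi|^2/2}|\hat g(\xi)|^2\,d\xi .$$
This is the data fidelity norm of [1]. For a continuous weight $W>0$ and $\kappa>0$, define
$$J(\mu)=\tfrac12\|P_n-\Phi\mu\|_\tau^2+\kappa\int W\,d\mu \tag{1}$$
on finite nonnegative measures. An *exact solution* $\mu^\star$ minimizes $J$. As in [1], an *approximate solution* $\hat\mu$ is any measure with $J(\hat\mu)\le J(\mu^0)$.

The first-order condition for $\mu^\star$ is
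$$h(x):=\langle P_n-\Phi\mu^\star,\Phi\delta_x\rangle_\tau\le\kappa W(x)\ \text{ on }\mathcal X,\quad\text{with equality on }\operatorname{supp}\mu^\star. \tag{2}$$

## 3 Exchanges between mixing measures

For finite nonnegative measures, write $\nu\sim\mu$ if $\Phi\nu=\Phi\mu$, and call $(\nu,\mu)$ an *exchange*. The two measures then have the same total mass. The basic example is *splitting*:
$$\delta_{(t,S)}\sim\mathcal N(t,S-S')\otimes\delta_{S'}\qquad\text{for }S'\preceq S. \tag{3}$$
In the next two lemmas, all covariances are assumed to belong to the model.

**Lemma 3.1 (Merging).** *Let $\mathbf e$ be a unit vector, $E=\mathbf e\mathbf e^T$, $\ell>0$ and $K\ge2$. Put $a=(K-1)^{-1/2}$ and $t=a\sqrt{K\ell}\,\mathbf e$, so that $|t|\ge\sqrt\ell$. Then*
$$\nu=\tfrac12e^{a^2/2}\big(\delta_{(t,S)}+\delta_{(-t,S)}\big)+(1+a^2)^{-1/2}\delta_{(0,S-\ell E)}\ \sim\ \mu=2\delta_{(0,S)}+\varepsilon\pi,$$
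*where $0\le\varepsilon\le4/K^2$ and $\pi$ is a probability measure on $\mathbb R^d\times\{S-K\ell E\}$.*

**Lemma 3.2 (Cancellation).** *Let $B\in\mathbb R^{d\times k}$ and $\beta\in\mathbb R^k$. Let $G(z)$ be a symmetric $k\times k$ matrix, continuous in $z\in\mathbb R^k$, with $\|G(z)\|_{\rm op}\le1/2$. Assume that*
$$m(z)=\frac{2e^{|\beta|^2/2}}{(2\pi)^{k/2}}\,|\cos(\beta\cdot z)|\,\exp\Big(\tfrac12z^T\big[(I-G(z))^{-1}-I\big]z\Big)$$
*has a finite integral $M$. Then*
$$\nu=\delta_{(B\beta,S)}+\delta_{(-B\beta,S)}+M\delta_{(0,S+BB^T)}$$
*satisfies $\nu\sim\mu$ for a nonnegative measure $\mu$ such that, for every Borel function $V\ge0$ of the covariance,*
$$\int V\,d\mu\le2\int m(z)\,V\big(S+BG(z)B^T\big)\,dz. \tag{4}$$

Merging lowers the penalty unless the weight grows quickly as the covariance decreases. Cancellation exploits this growth. Each frequency $z$ of the pair is represented at its own covariance, and the wide third component restores positivity. For a steep weight, only a narrow band of frequencies is expensive, and we choose $\beta$ so that $\cos(\beta\cdot z)$ nearly vanishes on that band.

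## 4 Limits of recovery

### 4.1 An absolute barrier for full covariances

**Theorem 4.1 (Main result).** *Consider the full model with $d\ge2$. There are $\Delta_0,r_0>0$, depending only on $v_{\min}$ and $v_{\max}$, with the following property. For every continuous $W:\mathcal C\to\mathbb R$, there are a $\Delta_0$-separated target $\mu^0$, with $s\le3$ and masses at least $1/5$, and a probability measure $\mu$ such that*
$$\Phi\mu=\Phi\mu^0,\qquad\int W\,d\mu\le\int W\,d\mu^0,\qquad\mu(\mathcal B(x_j,r_0))\le a_j/2\ \text{ for some }j.$$

Thus no weight gives exact recovery of all $\Delta_0$-separated targets from their densities. Moreover, $\mu$ is an approximate solution for every sample, every $\kappa$ and every data fidelity term. The estimation guarantee of [1], which covers all approximate solutions, therefore has no analogue at this separation with any vanishing rate.

Letting the weight depend on the mean cannot give a margin that is uniform in the means.

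**Corollary 4.2.** *Let $W$ be bounded and uniformly continuous on $\mathcal X$, and let $\epsilon>0$. Then Theorem 4.1 holds with $\int W\,d\mu\le\int W\,d\mu^0+\epsilon$.*

### 4.2 Exact solutions

In the next result, the weight and both tuning parameters may depend on $n$.

**Theorem 4.3.** *There are $c>0$, $n_0$ and a sequence $\epsilon_n\to0$ with the following property. Put $\Delta_n=c$ in the full model with $d\ge2$, and $\Delta_n=c(\ln\ln n)^{-1/2}$ in the diagonal model.*

*For every $n\ge n_0$ and every deterministic $W,\kappa,\tau$, there is a $\Delta_n$-separated target, with $s\le3$ and equal masses, such that with probability at least $1-\epsilon_n$ every exact solution of (1) satisfies*
$$\min_j\ \mu^\star\big(\mathcal B(x_j,(\ln n)^{-3})\big)=0 .$$

### 4.3 Profitable exchanges

Both theorems follow from one deterministic statement.

**Proposition 4.4.** *There are $c_1,\Delta_1>0$ such that the following holds. Let $T\in[2,5]$. Let $V\ge0$ be Borel and non-increasing on the covariances $-2I\preceq S\preceq TI$ of the model, with $V(I)>0$ and $V(I)\ge\frac32V(TI)$. Let*
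$$\Lambda=d+\ln\frac{2V(-I)}{V(I)},\qquad0<\Delta\le\Delta_1,\qquad0\le\eta\le c_1\Delta^2,\qquad0\le\theta\le\frac{c_1\Delta^2}{\Lambda^2}.$$
*Assume that the model is full with $d\ge2$, or that it is diagonal and $\Lambda<e^{c_1/\Delta^2}$. Then some exchange from Lemma 3.1 or 3.2 satisfies*
$$\int V\,d\nu>\int V\,d\mu+\eta\int V(S-\theta I)\,d\nu. \tag{5}$$
*The atoms of $\nu$ are $\Delta$-separated, and all covariances of the exchange lie between $-\frac32I$ and $TI$.*

The last term in (5) makes the conclusion stable under perturbation. Call a finite set *$W$-optimal* if $\int W\,d\nu\le\int W\,d\mu$ whenever $\nu$ is carried by that set and $\nu\sim\mu$.

**Proposition 4.5.** *Let $W$ be bounded, Borel and non-increasing, with $\gamma:=W(2I)-W(4I)>0$. Let $\Delta\le c$, and put*
$$\omega=\frac{W(-2I)-W(6I)}{\gamma},\qquad\Omega=\ln\frac{2\omega}{\Delta},\qquad\varrho=\frac{c\,\Delta^4}{\Omega^2}.$$
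*Assume that the model is full with $d\ge2$, or that it is diagonal and $\Omega\le e^{c/\Delta^2}$. Then there is a $\Delta$-separated triple $(x_j)$ such that no $W$-optimal triple $(x'_j)$ has $\max_j\|x_j'-x_j\|\le\varrho$.*

**Remark 4.6 (Fixed weights).** By (2), finite subsets of $\operatorname{supp}\mu^\star$ are $W$-optimal. Take a fixed strictly decreasing weight, such as that of [1] with $\tau$ fixed. Then $\omega$ is a constant. In either model, there is a fixed three-component target that every exact solution misses by a fixed distance, for all $n$ and $\kappa$.

## 5 Dual certificates for diagonal covariances

By Proposition 4.5, a weight that resolves separation $\Delta$ must have $\omega$ doubly exponential in $\Delta^{-2}$. We now show that this growth suffices. Let $v_*=v_{\max}+1$, and define
$$g(\xi)=\exp\Big(\frac{\xi^2}2\Big(v_*+\frac{1-\ln\xi^2}{L}\Big)\Big),\qquad W_L(\Sigma)=\prod_{k=1}^d\Big(\int_0^\infty g(\xi)^2e^{-\Sigma_{kk}\xi^2}d\xi\Big)^{1/2}.$$
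Write $\vartheta(x)=\min\{1,\min_j\|x-x_j\|^2\}$.

**Theorem 5.1 (Existence of certificates).** *Consider the diagonal model. Let $\mu^0$ be $\Delta$-separated with $\Delta\le1$, let $L\ge C\ln(2s)/\Delta^2$, and put $A=\exp(e^{CL})$. There are functions $h_0,\dots,h_s$ on $\mathcal X$ such that:*

1. *$|\int h_j\,d\sigma|\le A\|\Phi\sigma\|_\tau$ for every finite signed measure $\sigma$ and $0\le j\le s$;*
2. *$W_L-h_0\ge c\vartheta$, and $h_0=W_L$ at the atoms of $\mu^0$;*
3. *$|h_j(x)-\mathbf 1_{i=j}|\le A\min\{1,\|x-x_i\|^2\}$ for all $x$ and $1\le i,j\le s$.*

In particular, $\mu^0$ is the unique minimizer of $\int W_L\,d\mu$ among the measures $\mu\sim\mu^0$.

**Theorem 5.2 (Estimation error).** *Consider the diagonal model. Take $\tau^2=v_{\min}$, $\kappa=n^{-1/2}$ and $W=W_L$ with $L=c\ln\ln n$. Let $n\ge n_0$, and let $\mu^0$ be $\Delta$-separated with*
$$\frac{C\ln(2s)}{\ln\ln n}\le\Delta^2\le1 .$$
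*Then every approximate solution satisfies, for all $j$ and $0<r\le\Delta/2$,*
$$\mathbb E\big|\hat\mu(\mathcal B(x_j,r))-a_j\big|+\mathbb E\,\hat\mu\Big(\mathcal X\setminus\bigcup_i\mathcal B(x_i,r)\Big)\le\frac{e^{\sqrt{\ln n}}}{r^2\sqrt n}.$$

The tuning uses neither $s$ nor $\Delta$. For bounded $s\ge3$, the separation matches Theorem 4.3 up to a constant factor.

## 6 Discussion and open problems

**Why the two models differ.** In the diagonal model, a steeper weight widens the expensive band of frequencies in every coordinate, which prevents cancellation. In the full model, an off-diagonal entry rotates the preferred frequency. At the covariance selected in Appendix B, the band then has bounded width in a transverse direction, however steep the weight is.

**Other estimators.** We do not treat mean-dependent weights on a fixed bounded set of means, data-dependent weights, or penalties that are not linear in $\mu$. Iterative reweighting is a natural candidate for passing the barrier.

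**Size of the error.** For weights depending on $n$, we obtain a constant error for approximate solutions in the full model, but only a logarithmic one for exact solutions. We do not know whether the latter can be made constant. We have not optimized $\Delta_0$.

## Summary of the main results

| Covariances | Exact density | $n$ observations, bounded $s\ge3$ |
|---|---|---|
| Full, $d\ge2$ | Every weight fails at separation $\Delta_0$ (Thm. 4.1) | Error at least $(\ln n)^{-3}$ at a constant separation (Thm. 4.3) |
| Diagonal | $W_L$ succeeds when $L\gtrsim\ln(2s)/\Delta^2$ (Thm. 5.1) | Threshold $\Delta\asymp(\ln\ln n)^{-1/2}$ (Thms. 4.3, 5.2) |

# Appendix

## A Proofs of Section 3

**Proof of Lemma 3.1.** Remove the common Gaussian convolution factor whose covariance has label $S-K\ell E$. What remains is an identity on the line $\mathbb R\mathbf e$. In units where $K\ell=1$, the measure $\nu$ gives the density
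$$\varphi_1(y)\big(\cosh(ay)+e^{-a^2y^2/2}\big)\ge2\varphi_1(y).$$
The difference of the two sides defines $\varepsilon\pi$. Its mass is $e^{a^2/2}+(1+a^2)^{-1/2}-2\le a^4\le4/K^2$. ∎

**Proof of Lemma 3.2.** Extend Gaussian densities to complex arguments. For $D\succ0$ and real $y,z,\zeta$,
$$|\varphi_D(y-iz)|=e^{z^TD^{-1}z/2}\varphi_D(y),\qquad\int e^{i\zeta\cdot y}\varphi_D(y-iz)\,dy=e^{-\zeta\cdot z-\zeta^TD\zeta/2}.$$
Put $q(z)=2e^{|\beta|^2/2}\varphi_I(z)\cos(\beta\cdot z)$. Let $\sigma$ and $\sigma^+$ be the images of
$$q(z)\,\varphi_{I-G(z)}(y-iz)\,dy\,dz\qquad\text{and}\qquad m(z)\,\varphi_{I-G(z)}(y)\,dy\,dz$$
under the map $(y,z)\mapsto(By,S+BG(z)B^T)$. The second density is the modulus of the first. Hence $\mu=\operatorname{Re}\sigma+\sigma^+$ satisfies $0\le\mu\le2\sigma^+$, which gives (4).

Let $\Sigma$ be the covariance with label $S$, and put $\zeta=B^T\xi$. In the characteristic functions of $\Phi\sigma$ and $\Phi\sigma^+$ at $\xi$, the terms containing $G(z)$ cancel. The first equals
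$$e^{-\xi^T\Sigma\xi/2-|\zeta|^2/2}\int q(z)e^{-\zeta\cdot z}dz=2\cos(\beta\cdot\zeta)\,e^{-\xi^T\Sigma\xi/2},$$
and the second equals $Me^{-\xi^T\Sigma\xi/2-|\zeta|^2/2}$. Thus $\Phi\sigma$ is the density of the pair, and in particular is real. Also $\Phi\sigma^+$ is the density of the third term of $\nu$. Therefore $\mu\sim\nu$. ∎

## B Proof of Proposition 4.4

Suppose that none of the merging exchanges used in Step 1 satisfies (5). We show that the cancellation exchange of Step 3 or Step 4 does.

**Step 1: the weight grows quickly.** We claim that, for a constant $C_1$,
$$V(S-C_1\Delta^2I)\ge4V(S)\qquad\text{whenever }-I\preceq S\preceq I. \tag{6}$$
Let $K=200d$ and $N=\lfloor\Delta^{-2}\rfloor$. Write $(TI-S)/N=\sum_i\ell_iE_i$ with orthogonal rank-one projections $E_i$, taken along the coordinate axes in the diagonal model. Then $\Delta^2\le\ell_i\le12\Delta^2$. Put
$$S_k=TI-k\sum_i\ell_iE_i,\qquad w_k=V(S_k).$$
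The sequence $w_k$ is non-decreasing, and $S_N=S$.

For $k<N$, apply Lemma 3.1 at $S'=S_k-\sum_{j<i}\ell_jE_j$, with step $\ell_iE_i$. The measure $\nu$ has mass at most $3$, and its middle atom has mass at least $1/2$. Since (5) fails and $\theta\le\Delta^2$,
$$\tfrac12\big(V(S'-\ell_iE_i)-V(S')\big)\le\frac4{K^2}\big(V(S'-K\ell_iE_i)-V(S')\big)+3\eta\,w_{N+K}.$$
The difference on the right is at most $w_{k+K}-w_k$, and $\sum_{k<N}(w_{k+K}-w_k)\le Kw_{N+K}$. Summing over $i$ and $k$ gives
$$w_N-w_0\le(8d/K+6dc_1)\,w_{N+K}\le0.08\,w_{N+K}$$
for small $c_1$. Since $w_0\le\frac23V(I)\le\frac23w_N$, we get $w_{N+K}\ge4w_N$. This proves (6) with $C_1=12K$.

**Step 2: what a failed cancellation implies.** Suppose that a cancellation exchange at a covariance $\bar S$, with $|\beta|\le1$, does not satisfy (5). Put $H(z)=BG(z)B^T-\theta I$. By monotonicity,
$$M\,V(\bar S+BB^T-\theta I)\le\int m(z)V(\bar S+H(z))\,dz.$$
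Also $(I-G)^{-1}-I\preceq G+2G^2$. Together with (4), these give
$$V(\bar S)\le C\int|\cos(\beta\cdot z)|\,e^{z^TGz/2+|Gz|^2}\,V(\bar S+H(z))\,dz+\eta V(\bar S-\theta I). \tag{7}$$

For $R\ge1$, put $z_*=\sqrt{2R}$ and
$$g_R(z)=\frac{R-z^2/2}{4(z^2+R)}\in\Big[-\frac18,\frac14\Big],\qquad z\in\mathbb R.$$
Direct substitution gives
$$g_R(z)\Big(\frac{z^2}2-R\Big)+2g_R(z)^2(z^2+R)=-\frac{(z^2-2R)^2}{32(z^2+R)}\le-\frac{(|z|-z_*)^2}{32}. \tag{8}$$

**Step 3: the full model.**

*Choice of the covariance.* On $U=\{|S|<1\}$, let $b(S)=1/(1-|S|^2)$. Choose $\bar S\in U$ at which $Ve^{-b}$ is at least half its supremum. Then
$$V(S)\le2V(\bar S)\,e^{b(S)-b(\bar S)}\qquad(S\in U). \tag{9}$$
Taking $S=0$ shows that $p:=1-|\bar S|^2\ge1/\Lambda$.

Let $S^-=\bar S-C_1\Delta^2I$. By (6) and (9), either $S^-\notin U$ or $b(S^-)\ge b(\bar S)+\ln2$. Since $|S^-|^2-|\bar S|^2\le C\Delta^2$, both cases force $p\le C\Delta$. Both also force $|S^-|>|\bar S|$, so $\operatorname{tr}\bar S\le C\Delta^2$.

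For small $\Delta$ we thus have $|\bar S|\ge1/2$, and the smallest eigenvalue $-\alpha$ of $\bar S$ satisfies $c\le\alpha\le1$. Let $\mathbf e_1$ be a corresponding unit eigenvector, and let $\mathbf e_2\perp\mathbf e_1$ be another unit eigenvector. Define
$$\lambda=\frac{2\alpha}{p^2},\qquad R=\lambda^{1/4},\qquad B=\big(\sqrt{R/\lambda}\,\mathbf e_1,\ \mathbf e_2\big),\qquad\beta=\Big(\frac{\pi}{2z_*},\Delta\Big).$$
Then $c\Delta^{-2}\le\lambda\le2\Lambda^2$, so $\theta\le1/\lambda$. The three means are $\Delta$-separated because $|B\beta|\ge\Delta$.

*Local bound on the weight.* Suppose $|G_{11}|,|G_{12}|\le1/2$ and $|G_{22}|\le1/\lambda$. For $H=BGB^T-\theta I$,
$$u:=|\bar S+H|^2-|\bar S|^2=\frac{2R}{\lambda}\big(-\alpha G_{11}+G_{12}^2\big)+O(1/\lambda).$$
Thus $|u|\le C\lambda^{-3/4}\le p/2$, and
$$b(\bar S+H)-b(\bar S)=\frac1{p-u}-\frac1p\le\frac u{p^2}+\frac{2u^2}{p^3}.$$
The last term is $O(1)$ because $p\asymp\lambda^{-1/2}$. By (9),
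$$V(\bar S+H)\le CV(\bar S)\exp\big(-RG_{11}+RG_{12}^2/\alpha\big). \tag{10}$$

*Choice of $G$.* With $A_0=2+1/\alpha$, take
$$G_{11}=g_R(z_1),\qquad G_{12}=-\frac{z_1z_2}{2A_0(R+|z|^2)},\qquad G_{22}=-\frac1\lambda .$$
Here $|G_{12}|\le1/12$, so $\|G\|_{\rm op}\le1/2$. Moreover,
$$|Gz|^2\le2G_{11}^2z_1^2+2G_{12}^2|z|^2+2z_2^2/\lambda^2.$$
After inserting (10) in (7), the total exponent $F(z)$ satisfies
$$\begin{aligned}F(z)&\le\Big[G_{11}\Big(\frac{z_1^2}2-R\Big)+2G_{11}^2z_1^2\Big]+\Big[G_{12}z_1z_2+A_0G_{12}^2(R+|z|^2)\Big]-\frac{z_2^2}{4\lambda}\\&\le-\frac{(|z_1|-z_*)^2}{32}-\frac{z_1^2z_2^2}{4A_0(R+|z|^2)}-\frac{z_2^2}{4\lambda}.\end{aligned}$$
If $|z_1|\ge z_*/2$, the middle term is at most $-c\min\{z_2^2,R\}$. Otherwise $(|z_1|-z_*)^2\ge R/2$. In both cases,
$$e^{F(z)}\le e^{-(|z_1|-z_*)^2/64}\Big(e^{-cz_2^2}+e^{-cR-z_2^2/(4\lambda)}\Big).$$
Since $m\le Ce^{R/4}e^F$, this also shows that $M<\infty$.

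*Conclusion.* Our choice of $\beta$ gives
$$|\cos(\beta\cdot z)|\le\min\Big\{1,\ \frac{\pi}{2z_*}\big||z_1|-z_*\big|+\Delta|z_2|\Big\}.$$
Bound the last term of (7) by (10) with $G=0$, and divide by $V(\bar S)>0$. As $\sqrt\lambda=R^2$, we obtain
$$1\le C\big(R^{-1/2}+\Delta+R^2e^{-cR}+\eta\big).$$
Since $R\ge c\Delta^{-1/2}$, this is false for $\Delta\le\Delta_1$. The constant $\Delta_1$ does not depend on $V$.

*Two properties for later use.* On the square $|z_1-\sqrt R|\le1$, $|z_2|\le1$, we have $|\cos(\beta\cdot z)|\ge c$ and $z^TGz/2\ge R/40$ for large $R$. Since $(I-G)^{-1}-I\succeq G$, it follows that $M\ge1$ when $\Delta_1$ is small. Also, the variance of the third atom along $\mathbf e_2$ exceeds that of $\bar S$, and of every covariance charged by $\mu$, by at least $1$.

**Step 4: the diagonal model.** Let $K'$ be a large constant and $\ell=(K'\Delta)^2$. We take $c_1\le K'^{-2}$ and $\Delta_1$ small compared with $1/K'$. On the set $U$ of diagonal matrices with $-I\preceq S\preceq I$, put
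$$b(S)=\sum_ie^{(1-S_{ii})/\ell},$$
and choose $\bar S$ satisfying (9). Taking $S=I$ gives $b(\bar S)\le\Lambda<e^{1/\ell}$. Hence every $\bar S_{ii}$ is positive, and $\bar S-C_1\Delta^2I\in U$.

By (6) and (9), $b(\bar S)(e^{C_1/K'^2}-1)\ge\ln2$. The largest term of $b(\bar S)$, say $R=e^{(1-\bar S_{11})/\ell}$, is therefore at least $cK'^2$. In particular $\bar S_{11}\le1-\ell$.

Take $k=1$, $B=\sqrt\ell\,\mathbf e_1$ and $G=g_R(z)$. Then $\bar S+H\in U$. Since $\theta/\ell\le1/\Lambda$,
$$b(\bar S+H)=e^{\theta/\ell}\big(b(\bar S)+R(e^{-G}-1)\big)\le b(\bar S)-RG+RG^2+C.$$
The same bound holds with $G=0$.

Choose $\beta\in[1/K',\,1/K'+\pi/z_*]$ with $\cos(\beta z_*)=0$. Then $|B\beta|\ge\Delta$ and $\beta\le C/K'$. By (8), $M$ is finite, and (7) gives
$$1\le C\beta\int\big||z|-z_*\big|\,e^{-(|z|-z_*)^2/32}dz+C\eta\le C(1/K'+\eta).$$
Here $C$ does not depend on $K'$. This is false for large $K'$ and small $c_1$. ∎

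## C Proofs of Theorem 4.1 and Corollary 4.2

Define the monotone envelope
$$W_\downarrow(S)=\min\{W(S'):S'\preceq S,\ S'\text{ in the model}\}.$$
It is bounded, lower semicontinuous and non-increasing. Choose a minimizer $S'$ as a Borel function of $S$. Splitting by (3) then turns any $\mu$ into a measure $\tilde\mu\sim\mu$ with $\int W\,d\tilde\mu=\int W_\downarrow\,d\mu$.

**Proof of Theorem 4.1.** We may take $d=2$, by fixing the other coordinates. We use $\Delta_0=\Delta_1$ and $r_0=\Delta_1/8$ in normalized units.

If $W_\downarrow(I)=W_\downarrow(4I)$, take $\mu^0=\delta_{(0,4I)}$. Split it to a covariance $S'\preceq I$ with $W(S')=W_\downarrow(I)\le W(4I)$. The resulting measure has the required properties.

Otherwise apply Proposition 4.4 to $V=W_\downarrow-W_\downarrow(4I)$, with $T=4$, $\Delta=\Delta_1$ and $\eta=\theta=0$. The exchange it provides satisfies
$$\int W\,d\tilde\mu=\int W_\downarrow\,d\mu<\int W_\downarrow\,d\nu\le\int W\,d\nu .$$

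*Merging.* Normalize $\nu$ and $\tilde\mu$ to probability measures, and take the first as the target. Its masses exceed $0.24$. Apart from a mass of at most $\varepsilon\le10^{-4}$, the means under $\tilde\mu$ follow a centered, possibly degenerate, Gaussian law. Such a law gives the slab $\{y:|\mathbf e\cdot y-|t||\le|t|/8\}$ probability at most $\frac27\sup_{u>0}u\varphi_1(u)<0.07$. Since $r_0\le|t|/8$, the ball around the outer atom $(t,S)$ receives less than half of that atom's mass.

*Cancellation.* Let $\mu^0$ be uniform on the three atoms of $\nu$. Since $M\ge1$, the measure $\mu^0+(\tilde\mu-\nu)/(3M)$ is nonnegative. It has the same density as $\mu^0$ and a smaller cost. Splitting only lowers covariances, so by the last property in Step 3 it has no mass within distance less than $1$ of the third atom. ∎

**Proof of Corollary 4.2.** We use the classical averaging argument of Hunt and Stein. By the Arzelà–Ascoli theorem, the averages of $W(y,\Sigma)$ over a sequence of growing balls in $y$ converge uniformly to a continuous $\bar W(\Sigma)$.

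Apply Theorem 4.1 to $\bar W$, and translate $\mu$ and $\mu^0$ by $y$. By dominated convergence, the average over $y$ of the difference of their $W$-costs tends to $\int\bar W\,d(\mu-\mu^0)\le0$. Some translate therefore has a difference of at most $\epsilon$. ∎

## D Proofs for exact solutions

### D.1 Proof of Proposition 4.5

**Choice of a level.** Choose $\theta$ between $c_2\Delta^2/(2\Omega^2)$ and $c_2\Delta^2/\Omega^2$, with $1/\theta$ an integer and $c_2$ small. Cut $[2,6]$ into intervals of length $\theta$. Let $D_j$ be the decrease of $u\mapsto W(uI)$ over the $j$th interval.

Some interval $j_0$ inside $[2,4]$ has $D_{j_0}\ge\gamma\theta/2$. Since $2^{1/\theta}\theta/2>\omega$, the $D_j$ cannot double $1/\theta$ times in succession from $j_0$. Let $j\ge j_0$ be the first index with $D_{j+1}\le2D_j$. Then $D_j\ge\gamma\theta/2$, and the common endpoint $T$ of these two intervals lies in $[2+\theta,5]$.

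Define
$$W_0=W-W((T+\theta)I),\qquad V(S)=\frac2\theta\int_0^{\theta/2}W_0(S+uI)\,du .$$
Then $V(TI)\le D_{j+1}$, $V(I)\ge D_j+D_{j+1}$ and $V(-I)\le\omega\gamma$. Hence $V(I)\ge\frac32V(TI)$ and
$$\Lambda\le d+\ln(4\omega/\theta)\le C\Omega+\ln(1/c_2).$$
For small $c_2$ and $c$, Proposition 4.4 applies with this $\theta$ and $\eta=c_1\Delta^2$. Let $\nu=\sum_i\nu_i\delta_{(t_i,S_i)}$ and $\mu$ be the resulting exchange.

**Perturbation.** Suppose that, for every $u\in[0,\theta/2]$, the triple $(t_i,S_i+(u+2\varrho)I)$ is within $\varrho$ of a $W$-optimal triple $(t'_i,S'_i)$. Then $H_i=S'_i-S_i-uI$ lies between $\varrho I$ and $3\varrho I$. Minimizing a ratio of Gaussian densities over $y$ gives
$$\frac{\varphi_{\theta I/2+H_i}(y-t'_i)}{\varphi_{\theta I/2}(y-t_i)}\ge(1+6\varrho/\theta)^{-d/2}e^{-\varrho/2}\ge1-\eta',\qquad\eta'=C\varrho/\theta .$$
By (3), it follows that
$$\delta_{(t'_i,S'_i)}\sim(1-\eta')\delta_{(t_i,S_i+uI)}+\eta'\pi_i,$$
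where $\pi_i$ is a probability measure at covariance $S_i+(u-\theta/2)I$.

Shifting all covariances by $uI$ preserves $\sim$. Optimality, monotonicity and the nonnegativity of $W_0$ on these covariances therefore give
$$\sum_i\nu_iW_0(S_i+(u+3\varrho)I)\le\int W_0(S+uI)\,d\mu+\eta'\sum_i\nu_iW_0(S_i+(u-\theta/2)I).$$
Average over $u$. The average of $W_0(S_i+(u+3\varrho)I)$ is at least $V(S_i)-(6\varrho/\theta)W_0(S_i)$, and $W_0(S_i)\le V(S_i-\theta I)$. Thus
$$\int V\,d\nu\le\int V\,d\mu+\frac{C\varrho}{\theta}\int V(S-\theta I)\,d\nu .$$
This contradicts (5) when the constant in $\varrho$ is small. ∎

### D.2 Proof of Theorem 4.3

Absorb $\kappa$ into $W$, and let $h$ be as in (2). By (3), $h(t,S)$ is an average of $h(\cdot,S')$ for each $S'\preceq S$. Hence $h\le W_\downarrow$, with equality on $\operatorname{supp}\mu^\star$. Since $\int h\,d\mu$ depends only on $\Phi\mu$, finite subsets of this support are $W_\downarrow$-optimal. Also $h\le C_0:=(2\pi v_{\min})^{-d/2}$.

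Put $\gamma=W_\downarrow(2I)-W_\downarrow(4I)$. The constant $C_2$ below is fixed in Case 3.

**Case 1: $W_\downarrow(-2I)>C_0$.** No support point has $S\preceq-2I$. Take $\mu^0=\delta_{(0,-3I)}$.

**Case 2: $W_\downarrow(-2I)\le C_0$ and $\gamma\ge n^{-C_2}$.** Then $\Omega\le C\ln n$. In the diagonal model, $\Omega\le e^{c/\Delta_n^2}$ if the constant in $\Delta_n$ is small. So Proposition 4.5 applies to $W_\downarrow$ in both models, with $\varrho\gg(\ln n)^{-3}$. Take $\mu^0$ uniform on the triple it provides.

**Case 3: $\gamma<n^{-C_2}$.** Take $\mu^0=\delta_{(0,3I)}$. Suppose that $\mu^\star$ has a support point $(t',S')$ within $1/4$ of this atom. The function $f=W_\downarrow(2I)-h(\cdot,2I)$ is nonnegative, and
$$\int f(t)\,\varphi_{S'-2I}(t-t')\,dt=W_\downarrow(2I)-W_\downarrow(S')\le\gamma .$$
The kernel is at least $c\varphi_{I/2}(t)$, so $\int f\varphi_{I/2}\le C\gamma$.

Integrate $f$ against $\varphi_{I/2}(t-iy)$, whose modulus is $e^{|y|^2}\varphi_{I/2}(t)$. With $v=v_{\min}+11/2+\tau^2$, this gives
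$$\Big|W_\downarrow(2I)-\frac1n\sum_{k=1}^n\varphi_{vI}(X_k-iy)+\int\varphi_{vI+\Sigma}(t-iy)\,d\mu^\star\Big|\le C\gamma e^{|y|^2}.$$
At $y=0$, it shows that $W_\downarrow(2I)$ and $\int\varphi_{vI+\Sigma}(t)\,d\mu^\star$ are at most $C$. For general $y$, it follows that
$$e^{|y|^2/(2v)}|Z_n|\le Ce^{|y|^2/(2(v+v_{\min}))}+C\gamma e^{|y|^2},\qquad Z_n=\frac1n\sum_{k=1}^n\varphi_{vI}(X_k)e^{iy\cdot X_k/v}.$$

Fix $y$ with $|y|^2=C_3\ln n$, where $C_3$ is large, and set $C_2=C_3+3$. Then $|Z_n|\le Cn^{-3}$. Given $X_2,\dots,X_n$, this confines $\varphi_{vI}(X_1)$ to an interval of length $Cn^{-2}$. The probability of that event tends to zero uniformly in $\tau$, because $|X_1|$ has a continuous law and $v$ stays in a compact interval. ∎

## E Proofs of Section 5

### E.1 The normalized features

For $x=(t,\operatorname{diag}(v_1,\dots,v_d))$, define a unit vector of $L^2(\mathbb R_+^d;\mathbb C)$ by
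$$\psi_x(\xi)=W_L(x)^{-1}\prod_kg(\xi_k)\,e^{-it_k\xi_k-v_k\xi_k^2/2}.$$
Inner products are linear in the second argument. Let $\mathcal T_x$ be the space of functions $P\psi_x$, with $P$ a polynomial of degree at most $4$. Put $\bar\xi(v)=e^{L(v_*-v)/2}$, and define a metric $D$ by
$$D(x,x')^2=L|t-t'|^2+L^{-1}\sum_k|\bar\xi(v_k)-\bar\xi(v'_k)|^2 .$$
For large $L$ we have $|\bar\xi'|\ge L$, so $D^2\ge L\|x-x'\|^2/2$.

**Lemma E.1.** *For $L\ge C$ we have $W_L\ge1$. Moreover, with $D=D(x,x')$:*

- *(a) $|\langle f,f'\rangle|\le C(e^{-cD^2}+e^{-L/3})$ for unit vectors $f\in\mathcal T_x$ and $f'\in\mathcal T_{x'}$;*
- *(b) $\operatorname{dist}(\psi_{x'},\mathcal T_x)\le CD^3$ if $D\le1$;*
- *(c) $|\langle\psi_x,\psi_{x'}\rangle|\le1-c\min\{D^2,1\}$.*

*Proof.* In one coordinate, put $z=(\xi-\bar\xi(v))/\sqrt L$ and $N=\bar\xi(v)/\sqrt L\ge e^{L/3}$. With $\chi(u)=u\ln u-u+1$,
$$g(\xi)^2e^{-v\xi^2}=e^{N^2-Q(z)},\qquad Q(z)=N^2\chi\big((1+z/N)^2\big).$$
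Set $Q=+\infty$ for $z\le-N$. Since $\chi(u)\ge(\sqrt u-1)^2$, we have $Q\ge z^2$. Also $Q=2z^2+O(|z|^3/N)$ for $|z|\le N/2$. Therefore
$$|e^{-Q(z)/2}-e^{-z^2}|\le CN^{-1}e^{-z^2/4}\qquad(z\in\mathbb R). \tag{11}$$
In particular, $W_L\ge1$ for large $L$.

If $\|P\psi_x\|=1$, then (11) shows that the coefficients of $P$ in the variables $z_k$ are bounded. Replacing $|\psi_x|$ by its normalized Gaussian approximation thus changes $P\psi_x$ by $O(e^{-L/3})$ in norm. For the approximants, (a) is a Gaussian integral with polynomial factors. Without these factors, the overlap of the approximants is at most $e^{-cD^2}$. This proves (c) when $D$ exceeds any fixed $D_0>0$ and $L$ is large.

For $D\le1$, write $\psi_{x'}=\rho\,e^{\mathcal E}\psi_x$, where $\rho\in\mathbb C$ and
$$\mathcal E(z)=-\sum_k\Big[\sqrt L\big(i(t'_k-t_k)+(v'_k-v_k)\bar\xi(v_k)\big)z_k+\tfrac L2(v'_k-v_k)z_k^2\Big].$$
In this range, $|\bar\xi(v_k')-\bar\xi(v_k)|\asymp L\bar\xi(v_k)|v_k'-v_k|$. So the vector of linear coefficients has norm comparable to $D$, and the quadratic coefficients are $O(De^{-L/3})$. It follows that $|\rho|\asymp1$.

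Taylor's formula gives (b), since $(1+\mathcal E+\mathcal E^2/2)\psi_x\in\mathcal T_x$. Under $|\psi_x|^2$ the $z_k$ are independent, with variances bounded below. Hence
$$\operatorname{dist}(\psi_{x'},\mathbb C\psi_x)\ge cD-CDe^{-L/3}-CD^2.$$
This proves (c) for $D\le D_0$ when $D_0$ is small. ∎

### E.2 Proof of Theorem 5.1

**Interpolation.** Write $\psi_j=\psi_{x_j}$, and let $\Pi_j$ be the orthogonal projection onto $\mathcal T_j=\mathcal T_{x_j}$. When $D^2\ge L\Delta^2/8$, the bound in Lemma E.1(a) is at most
$$\varepsilon=C(e^{-cL\Delta^2}+e^{-L/3}).$$
The hypothesis on $L$ makes $s\varepsilon^{1/3}$ as small as we wish.

Let $f_j\in\mathcal T_j$, and put $F=\max_j\|f_j\|$. The system $q_j+\Pi_j\sum_{i\ne j}q_i=f_j$, with $q_j\in\mathcal T_j$, is solved by a Neumann series. It gives $p=\sum_jq_j$ with
$$\Pi_jp=f_j,\qquad\|q_j-f_j\|\le2s\varepsilon F,\qquad\|q_j\|\le2F .$$

Associate with $p$ the function $h(x)=W_L(x)\operatorname{Re}\langle p,\psi_x\rangle$. The function $W_L(x)\psi_x$ is $\prod_kg(\xi_k)$ times the Fourier transform of $\Phi\delta_x$. By Cauchy–Schwarz,
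$$\Big|\int h\,d\sigma\Big|\le C\Big(\int|p|^2\prod_kg(\xi_k)^2e^{\tau^2\xi_k^2/2}\,d\xi\Big)^{1/2}\|\Phi\sigma\|_\tau\le sF\exp(e^{CL})\,\|\Phi\sigma\|_\tau. \tag{12}$$
The last step uses $W_L\ge1$, $\bar\xi\le e^{CL}$ and
$$\int_0^\infty(1+\xi)^8\exp\big(\xi^2(C-2L^{-1}\ln\xi^2)\big)\,d\xi\le\exp(e^{C'L}).$$
Since $s\le e^L$, (12) gives item 1 whenever $F\le e^{CL}$.

**Global certificate.** Take $f_j=\psi_j$, and call the resulting function $h_0$. Given $x$, let $x_j$ be a nearest atom for the metric $D$, and put $D=D(x,x_j)$. Every other atom satisfies $D(x,x_i)^2\ge L\Delta^2/8$, so
$$|\langle p-\psi_j,\psi_x\rangle|\le4s\varepsilon.$$
Since $p-\psi_j\perp\mathcal T_j$, Lemma E.1(b) also bounds this quantity by $CsD^3$ when $D\le1$. It is therefore at most $Cs\varepsilon^{1/3}\min\{D^2,1\}$. By Lemma E.1(c),
$$\operatorname{Re}\langle p,\psi_x\rangle\le1-c\min\{D^2,1\}\le1-c\vartheta(x).$$
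The left side equals $1$ at the atoms. As $W_L\ge1$, item 2 follows.

**Local certificates.** Fix $j$, and set $f_i=0$ for $i\ne j$. Let $f_j$ represent the functional $P\psi_j\mapsto P(0)/W_L(x_j)$ on $\mathcal T_j$, where $P$ is evaluated at $\xi=0$. Then $\|f_j\|\le e^{CL}$.

The resulting function satisfies $h_j(x_i)=\mathbf 1_{i=j}$. Differentiating $W_L(x)\psi_x$ multiplies it by $-i\xi_k$ or $-\xi_k^2/2$, and both vanish at $\xi=0$. Hence $\nabla h_j(x_i)=0$ for all $i$.

The map $x\mapsto\Phi\delta_x$ and its first two derivatives are bounded in $\|\cdot\|_\tau$. Item 3 now follows from (12) and Taylor's formula. ∎

### E.3 Proof of Theorem 5.2

Put $\Gamma=\|P_n-\Phi\mu^0\|_\tau$ and $Y=\|\Phi(\hat\mu-\mu^0)\|_\tau$. By independence, $\mathbb E\Gamma^2\le\varphi_{\tau^2I}(0)/n$.

Items 1 and 2 of Theorem 5.1 give
$$\int W_L\,d(\hat\mu-\mu^0)\ge c\int\vartheta\,d\hat\mu-AY.$$
Expanding $J(\hat\mu)\le J(\mu^0)$ then yields
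$$\tfrac12Y^2+c\kappa\int\vartheta\,d\hat\mu\le(\Gamma+\kappa A)Y .$$
Thus $Y\le2(\Gamma+\kappa A)$ and $c\kappa\int\vartheta\,d\hat\mu\le\frac12(\Gamma+\kappa A)^2$. With $\kappa=n^{-1/2}$,
$$\mathbb EY\le\frac{CA}{\sqrt n},\qquad\mathbb E\int\vartheta\,d\hat\mu\le\frac{CA^2}{\sqrt n}.$$

Outside the balls $\mathcal B(x_i,r)$ we have $\vartheta\ge r^2$, which bounds the mass there. Applying item 3 at the nearest atom gives $|h_j-\mathbf 1_{\mathcal B(x_j,r)}|\le(A+r^{-2})\vartheta$. Since $\int h_j\,d\mu^0=a_j$,
$$|\hat\mu(\mathcal B(x_j,r))-a_j|\le AY+(A+r^{-2})\int\vartheta\,d\hat\mu .$$
Both expectations in the theorem are therefore at most $CA^2/(r^2\sqrt n)$. For $L=c\ln\ln n$ with $c$ small, $2CA^2\le e^{\sqrt{\ln n}}$ when $n$ is large. ∎
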